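Claude

*Autonomous unpublished manuscript*

*Article*

# Explicit Averaged Approximations of an Implicit Step: The Sharp Exponent 2/3 for Schemes with Fixed Coefficients

**Abstract:** The implicit step of the Ceng–Yuan algorithm for split variational inclusions amounts to solving $u=(1-\zeta)x+\zeta Su$, where $S$ is nonexpansive and $0<\zeta<1$. Its solution operator is $\zeta/(1+\zeta)$-averaged, whereas the finite $W$-mappings that approximate it are in general only $\zeta$-averaged. We ask how accurately the step can be computed by an explicit formula that keeps the smaller constant for every $S$. For schemes with fixed coefficients and $N$ evaluations of $S$ in an infinite dimensional Hilbert space, the best worst-case relative error lies between $\zeta^{2(N+1)/3}/7$ and $2\zeta^{2N/3}$. Without the constraint it is of order $\zeta^N$. With the constraint and only convex combinations, it is of order $N^{-2}$ for fixed $\zeta$. For $\zeta\ge1/2$ we also determine, up to absolute factors, the best error of fixed-coefficient schemes for every larger averagedness constant.

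**Keywords:** split variational inclusion; implicit iterative method; $W$-mapping; averaged mapping; resolvent; lower bound

## 1. Introduction

Let $H$ be a real Hilbert space. A mapping $S:H\to H$ is nonexpansive if it is $1$-Lipschitz, and $\mathrm{Fix}(S)$ denotes its fixed point set. For $\theta\in(0,1]$, a mapping $T$ is $\theta$-averaged if $I+\theta^{-1}(T-I)$ is nonexpansive. This property becomes stronger as $\theta$ decreases, and it measures how far $T$ may be over-relaxed. The $\frac12$-averaged mappings are called firmly nonexpansive. They are exactly the resolvents $J^B_\lambda=(I+\lambda B)^{-1}$ of maximal monotone operators [1].

Let $B_1$ and $B_2$ be maximal monotone on $H$ and on a second Hilbert space $H'$, and let $A:H\to H'$ be bounded and linear. The split variational inclusion problem [2] asks for $x$ with $0\in B_1x$ and $0\in B_2Ax$. If its solution set $\Gamma$ is nonempty, then $\Gamma$ is the fixed point set of the averaged mapping
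$$G=J_\lambda^{B_1}\big(I+\gamma A^*(J_\lambda^{B_2}-I)A\big),\qquad 0<\gamma\|A\|^2<1 .$$
Further constraints $x\in\mathrm{Fix}(S_i)$, with each $S_i$ nonexpansive, can be merged into the $W$-mapping [3]
$$U_{n,n+1}=I,\qquad U_{n,k}=(1-\zeta_k)I+\zeta_kS_kU_{n,k+1}\quad(k=n,\dots,1),\qquad W_n=U_{n,1}. \tag{1}$$
The viscosity algorithm of Ceng and Yuan [4] joins these two mappings in the implicit equation
$$y_n=G\big(\gamma_nx_n+(1-\gamma_n)W_ny_n\big),\qquad 0<\gamma_n<1. \tag{2}$$
With $S=W_nG$ and $\zeta=1-\gamma_n$, its solution is $y_n=GJ_Sx_n$, where $J_Sx$ is the unique solution $u$ of
$$u=(1-\zeta)x+\zeta Su. \tag{3}$$

The constructions (1) and (3) are closely related. If all $S_k$ equal $S$ and all $\zeta_k$ equal $\zeta$, then $W_Nx$ is the $N$th Picard iterate for (3), started at $x$. Hence
$$\|W_Nx-J_Sx\|\le\zeta^N\|x-J_Sx\|. \tag{4}$$
The limit $J_S$ is averaged with the constant
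$$\theta_*=\frac{\zeta}{1+\zeta}<\frac12 .$$
However, the best constant for $W_N$ that is valid for all $S$ equals $\zeta$, no matter how large $N$ is (Theorem 3). For $\zeta>1/2$, the computed mapping therefore need not be a resolvent, and its reflection need not be nonexpansive. This leads to our question.

*Can an explicit formula approximate the implicit step and keep its averagedness constant? If so, at what cost?*

We fix $\zeta\in(0,1)$ and let $S$ be an arbitrary nonexpansive mapping. A **scheme with $N$ evaluations** is a rule
$$u_k=x+\sum_{j<k}b_{kj}(v_j-x)\quad(1\le k\le N+1),\qquad v_k=Su_k\quad(1\le k\le N),\qquad T_Sx=u_{N+1}, \tag{5}$$
whose real coefficients do not depend on $S$ or $x$. The scheme is **convex** if $b_{kj}\ge0$ and $\sum_jb_{kj}\le1$, as in the methods of Mann, Ishikawa and Halpern and in (1). It is **$\theta$-averaged** if $T_S$ is $\theta$-averaged for every nonexpansive $S$. Its **error** is the least $\varepsilon\in[0,\infty]$ such that
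$$\|T_Sx-J_Sx\|\le\varepsilon\|x-J_Sx\|\qquad\text{for all nonexpansive }S\text{ and all }x\in H.$$
For infinite dimensional $H$ and fixed $\zeta$, we obtain the following orders as $N\to\infty$.

| Class of schemes | Best error |
|---|---|
| $\theta_*$-averaged $W$-mappings of $S$, with any weights | does not tend to $0$ |
| $\theta_*$-averaged convex schemes | $N^{-2}$ |
| all $\theta_*$-averaged schemes | $\zeta^{2N/3}$ |
| all schemes | $\zeta^{N}$ |

Thus the constant can be kept, and doing so multiplies the number of evaluations asymptotically by $3/2$. The loss comes from nonlinearity: there is a $\theta_*$-averaged scheme whose error on linear mappings is at most $4\zeta^N$.

The rate in the last row is known. Park and Ryu [5] found the exact complexity of solving a contractive fixed point equation; see also Jang and Ryu [6]. Inexact resolvent steps go back to Rockafellar [7], with later relative error rules by Solodov and Svaiter [8]. Sulaver [9] recently allowed errors in an implicit step similar to (2). These works control errors at individual points, rather than the averagedness of the computed mapping. Averagedness constants of given constructions are studied in [10,11]. Closest to our question, Gorbunov, Loizou and Gidel [12] showed that the extragradient approximation of a proximal step can lose the cocoercivity of the exact step. We know of no earlier solution of the constrained approximation problem posed here.

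Two of our tools have earlier sources. Lemma 4 is a version of the algebraic contractivity criteria for Runge–Kutta methods of Dahlquist and Jeltsch [13] and Hundsdorfer and Spijker [14]. We prove it by interpolation and duality, as in performance estimation [15]. For linear $S$, each step of our recursion (10) is a standard lossless filter section [16]. The profile of its reference trajectory is analogous to the hyperbolic secant pulse of McCall and Hahn [17].

## 2. Preliminaries

Throughout, we write
$$\kappa=\frac{1+\zeta}{1-\zeta},\qquad \sigma=\sqrt{1-\zeta^2},\qquad R_S=I+\theta_*^{-1}(J_S-I).$$

**Lemma 1.** *For $u,v\in H$, put*
$$p=\frac{u-\zeta v}{1-\zeta},\qquad q=\frac{v-\zeta u}{1-\zeta}. \tag{6}$$
*Then $q-p=\kappa(v-u)$ and $\|q\|^2-\|p\|^2=\kappa(\|v\|^2-\|u\|^2)$. If $u=J_Sx$ and $v=Su$, then $p=x$ and $q=R_Sx$. The mapping $J_S$ is $\theta_*$-averaged, and no smaller constant works for all $S$ when $H\neq\{0\}$.*

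**Proof.** The first identity is immediate, and the second follows from it because $p+q=u+v$. Equation (3) says that $p=x$, and it also gives $u-x=\theta_*\kappa(v-u)$. Hence $q=R_Sx$. Applying the second identity to the difference of two such pairs shows that $R_S$ is nonexpansive. Finally, $J_{-I}=(1-2\theta_*)I$. □

**Lemma 2** (Kirszbraun–Valentine [18])**.** *A Lipschitz mapping from a subset of $H$ into $H$ extends to $H$ with the same Lipschitz constant.*

**Lemma 3** (von Neumann [19])**.** *If $S$ is linear, $\|S\|\le1$, and $P$ is a real polynomial, then $\|P(S)\|\le\max\{|P(z)|:z\in\mathbb C,\ |z|=1\}$.*

It will be useful to regard $x,v_1,\dots,v_N$ in (5) as free variables. Each $u_k$ is then a linear form whose coefficients sum to $1$. A choice with $v_k=Su_k$ for all $k$ is called a **run** for $S$.

A scheme is **reduced** if the forms $u_1,\dots,u_N$ are pairwise distinct. If $u_j$ and $u_k$ coincide and $j<k$, we may substitute $v_j$ for $v_k$ and delete one evaluation. This preserves $T_S$ and convexity. So every scheme is equivalent to a reduced one with no more evaluations.

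**Lemma 4.** *Let $H$ be infinite dimensional, and consider a reduced $\theta$-averaged scheme. Put $y=x+\theta^{-1}(u_{N+1}-x)$. There are $w_1,\dots,w_N\ge0$ such that, for all $x,v_1,\dots,v_N\in H$,*
$$\|y\|^2-\|x\|^2\le\sum_{k=1}^Nw_k\big(\|v_k\|^2-\|u_k\|^2\big), \tag{7}$$
$$y-x=\sum_{k=1}^Nw_k(v_k-u_k). \tag{8}$$

**Proof.** We first choose linearly independent vectors $\bar x,\bar v_1,\dots,\bar v_N$ such that the associated points $\bar u_k$ satisfy
$$\|\bar v_i-\bar v_j\|<\|\bar u_i-\bar u_j\|\qquad(i\ne j). \tag{9}$$
Start with any independent $\bar x,\bar v_1$. Once $\bar v_1,\dots,\bar v_{k-1}$ are chosen, $\bar u_k$ is determined. It differs from the earlier $\bar u_j$, by independence and because the scheme is reduced. The mapping $\bar u_j\mapsto\bar v_j$, $j<k$, has Lipschitz constant less than $1$. Lemma 2 therefore supplies $\bar v_k$ satisfying (9), and a small perturbation makes it independent of the earlier vectors.

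Now let $x,v_1,\dots,v_N$ satisfy $\|v_k\|\le\|u_k\|$ for all $k$. By (9), for small $t>0$ the assignments
$$\bar u_k\mapsto\bar v_k,\qquad \bar u_k+tu_k\mapsto\bar v_k+tv_k\qquad(1\le k\le N)$$
define a nonexpansive mapping. Extend it to $S:H\to H$. The two lists are the runs for $S$ from $\bar x$ and from $\bar x+tx$. Since $T_S$ is $\theta$-averaged, $\|y\|\le\|x\|$.

Consequently, the set of all vectors
$$\big(\|y\|^2-\|x\|^2,\ \|u_1\|^2-\|v_1\|^2,\dots,\|u_N\|^2-\|v_N\|^2\big)$$
misses the open positive orthant of $\mathbb R^{N+1}$. This set is a convex cone, being a linear image of the cone of Gram matrices of $(x,v_1,\dots,v_N)$. Separation gives $w_0,\dots,w_N\ge0$, not all zero, such that
$$w_0(\|y\|^2-\|x\|^2)+\sum_kw_k(\|u_k\|^2-\|v_k\|^2)\le0$$
for all values of the variables. We can successively choose independent vectors with $\|v_k\|<\|u_k\|$ for every $k$. Hence $w_0>0$, and normalization gives (7).

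Finally, adding a vector $c$ to all free variables adds $c$ to $y$ and to every $u_k$. By (7), $\langle y-x-\sum_kw_k(v_k-u_k),c\rangle$ is bounded above as a function of $c$. This proves (8). □

When $H$ is infinite dimensional, we may test schemes on $\mathbb R^d$ or $\ell^2(\mathbb Z)$, by embedding that space in $H$ and composing $S$ with the orthogonal projection onto it.

## 3. Main Results

Given $\rho>0$ and $\vartheta\in(0,1]$, put
$$\rho_k=\rho\,\zeta^{-k},\qquad t_k=\frac{1-\rho_{k-1}\rho_k}{\rho_{k-1}+\rho_k}.$$
Start from $m_0=x$ and $s_0=0$, and for $k=1,\dots,N$ compute
$$\begin{cases}u_k=m_{k-1}+t_ks_{k-1},\\[2pt] m_k=m_{k-1}+\dfrac{1}{1+t_k^2}\,(Su_k-u_k),\\[8pt] s_k=s_{k-1}+\dfrac{t_k}{1+t_k^2}\,(Su_k-u_k).\end{cases} \tag{10}$$
The output is $T_Sx=x+\vartheta(m_N-x)$. By induction, $m_k-x$ and $s_k$ are fixed linear combinations of the vectors $Su_j-x$, $j\le k$. So (10) is a scheme with $N$ evaluations.

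**Theorem 1.** *Let $H$ be a real Hilbert space and let $N\ge1$. The scheme (10) is $\vartheta$-averaged, and the following statements hold.*

*(i) For $\vartheta=\theta_*$ and $\rho=\zeta^{2N/3}$, its error is at most $2\zeta^{2N/3}$.*

*(ii) Let $0<\Delta\le\frac12$. For $\vartheta=\theta_*/(1-\Delta)$ and $\rho=\zeta^N\sqrt{(1-\Delta)/\Delta}$, its error is at most $\zeta^N/\sqrt{\Delta(1-\Delta)}$.*

*(iii) For $\vartheta=\theta_*$ and $\rho=\zeta^{N/2}$, we have $\|T_Sx-J_Sx\|\le4\zeta^N\|x-J_Sx\|$ whenever $S$ is linear and nonexpansive.*

**Proof.** The proof has four steps.

**Step 1.** We show that the scheme is $\vartheta$-averaged. Let $\Phi_k:H^2\to H^2$ be the $k$th step of (10). It replaces $m+t_ks$ by $S(m+t_ks)$ and leaves $s-t_km$ unchanged. The identity
$$(1+t_k^2)(\|m\|^2+\|s\|^2)=\|m+t_ks\|^2+\|s-t_km\|^2,$$
applied to differences, shows that $\Phi_k$ is nonexpansive. Hence $x\mapsto m_N$ is nonexpansive, as required.

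**Step 2.** We construct a trajectory of (10) that evaluates $S$ only at $J_Sx$. Put $h=R_Sx-x$. By Lemma 1,
$$J_Sx=x+\theta_*h,\qquad SJ_Sx-J_Sx=h/\kappa .$$
Define
$$m_k^*=x+\frac{\rho_k^2}{1+\rho_k^2}\,h,\qquad s_k^*=\frac{\rho_k}{1+\rho_k^2}\,h .$$
Writing $r=\rho_{k-1}$ and $r'=\rho_k$, we have
$$\theta_*=\frac r{r+r'},\qquad\frac1\kappa=\frac{r'-r}{r'+r},\qquad1+t_k^2=\frac{(1+r^2)(1+r'^2)}{(r+r')^2}.$$
These formulas give
$$\frac{r^2+t_kr}{1+r^2}=\theta_*,\qquad \frac{1}{\kappa(1+t_k^2)}=\frac{r'^2}{1+r'^2}-\frac{r^2}{1+r^2},\qquad \frac{t_k}{\kappa(1+t_k^2)}=\frac{r'}{1+r'^2}-\frac{r}{1+r^2}.$$
The first equality says that $m^*_{k-1}+t_ks^*_{k-1}=J_Sx$. The other two then yield
$$\Phi_k(m_{k-1}^*,s_{k-1}^*)=(m_k^*,s_k^*).$$

**Step 3.** We prove (i) and (ii). The distance from $(x,0)$ to $(m_0^*,s_0^*)$ is $\rho\|h\|/\sqrt{1+\rho^2}$. Steps 1 and 2 therefore imply $\|m_N-m_N^*\|\le\rho\|h\|$. With $\beta=\rho_N^2/(1+\rho_N^2)$, we have
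$$T_Sx-J_Sx=\vartheta(m_N-m_N^*)+(\vartheta\beta-\theta_*)h .$$
Since $\|x-J_Sx\|=\theta_*\|h\|$, the error satisfies
$$\varepsilon\le\frac{\vartheta\rho}{\theta_*}+\Big|1-\frac{\vartheta\beta}{\theta_*}\Big| .$$
In case (i), $1-\beta\le\rho_N^{-2}=\zeta^{2N/3}$. In case (ii), $\beta=1-\Delta$ and the second term vanishes. Both bounds follow.

**Step 4.** We prove (iii). For linear $S$, we have $m_N=g(S)x$, where $g$ is a real polynomial with $g(1)=1$. Also $R_S=g_*(S)$, where $g_*(z)=(z-\zeta)/(1-\zeta z)$.

Apply (10) on $\mathbb C$, with $x=1$ and with $S$ equal to multiplication by a number $z$ of modulus $1$. Then $\Phi_N\cdots\Phi_1$ is a unitary matrix of determinant $z^N$. Since $|1+h|=|g_*(z)|=1$, each $(m_k^*,s_k^*)$ is a unit vector. The matrix maps $(m_0^*,s_0^*)$ to $(m_N^*,s_N^*)$, so it maps $(-\overline{s_0^*},\overline{m_0^*})$ to $z^N(-\overline{s_N^*},\overline{m_N^*})$. Expanding $(1,0)$ in this orthonormal basis gives
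$$g(z)=\overline{m_0^*}\,m_N^*+z^Ns_0^*\,\overline{s_N^*}.$$
Here $\rho_0=1/\rho_N=\zeta^{N/2}$ and $|h|\le2$. Thus
$$|m_0^*-1|\le\zeta^N|h|,\qquad|m_N^*-g_*(z)|\le\zeta^N|h|,\qquad|s_0^*s_N^*|\le2\zeta^N|h| .$$
It follows that $|g-g_*|\le4\zeta^N|1-g_*|$ on the unit circle. The quotient $(g-g_*)/(1-g_*)$ is a polynomial, because $1-g_*(z)=(1+\zeta)(1-z)/(1-\zeta z)$ and $g(1)=1$. Applying Lemma 3 to this quotient proves (iii). □

The next theorem gives the matching lower bound. The weights of Lemma 4 have a median index $K$. We show that accuracy on nonlinear mappings requires many evaluations before $K$, while averagedness requires many evaluations after $K$.

**Theorem 2.** *Let $H$ be infinite dimensional, let $\theta\in[\theta_*,1]$, and put $\Delta=1-\theta_*/\theta$. The error $\varepsilon$ of every $\theta$-averaged scheme with $N\ge1$ evaluations satisfies*
$$\varepsilon^2(\varepsilon+\Delta)\ge\frac{\zeta^{2N+2}}{240}. \tag{11}$$

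**Proof.** We may assume that $\varepsilon<\infty$ and that the scheme is reduced, since decreasing $N$ strengthens (11). Put $\delta=\varepsilon+\Delta$ and $Y_S=I+\theta^{-1}(T_S-I)$. From
$$Y_Sx-R_Sx=\theta^{-1}(T_Sx-J_Sx)-\Delta(R_Sx-x)$$
we obtain
$$\|Y_Sx-R_Sx\|\le\delta\|R_Sx-x\|. \tag{12}$$

**Step 1.** We treat the case $\delta\ge1/100$ by the usual shift argument. Let $Ve_i=e_{i+1}$ on $\ell^2(\mathbb Z)$, and let $\hat x=\sigma\sum_{i\ge0}\zeta^ie_{-i}$. Then $(V-\zeta I)\hat x=\sigma e_1$, so
$$R_V\hat x=\sigma\sum_{i\ge1}\zeta^{i-1}e_i .$$
Thus $\hat x$ and $R_V\hat x$ are orthonormal, and $\|\hat x-J_V\hat x\|=\sqrt2\,\theta_*$. The coordinates of $T_V\hat x$ with index greater than $N$ vanish. The corresponding part of $J_V\hat x$ has norm $\theta_*\zeta^N$. Hence every scheme, averaged or not, satisfies
$$\varepsilon\ge\zeta^N/\sqrt2 . \tag{13}$$
This implies (11) when $\delta\ge1/100$. From now on, let $\delta<1/100$.

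**Step 2.** We estimate the weights. Take $w_k$ from Lemma 4, and put $\omega_k=w_k/\kappa$ and $\omega=\sum_k\omega_k$. Define $p_k,q_k$ from $u_k,v_k$ by (6). By Lemma 1, relations (7) and (8) become
$$\|y\|^2+\sum_k\omega_k\|p_k\|^2\le\|x\|^2+\sum_k\omega_k\|q_k\|^2,\qquad y-x=\sum_k\omega_k(q_k-p_k). \tag{14}$$
In the rest of this step all variables are real numbers. For $Su=u+1$ we have $Y_Sx-x=\kappa\omega$ and $R_Sx-x=\kappa$. So (12) gives
$$|\omega-1|\le\delta .$$

Since $v_k=\zeta u_k+(1-\zeta)q_k$, we may use $x,q_1,\dots,q_N$ as the free variables. Write
$$y=c_0x+\sum_{k=1}^Nc_kq_k .$$
Setting all variables equal to $1$ shows that $\sum_{k\ge1}c_k=1-c_0$.

The choice $x=1$, $q_1=\dots=q_N=0$ is the run for $S=\zeta I$, and $R_{\zeta I}=0$. Hence $|c_0|\le\delta$. Let $\bar p_k$ be the value of $p_k$ in this run. By (14),
$$\sum_k\omega_k\bar p_k^2\le1,\qquad\sum_k\omega_k\bar p_k=1-c_0\ge1-\delta .$$
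Next, (14) with $x=0$ gives $(\sum_kc_kq_k)^2\le\sum_k\omega_kq_k^2$ for all $q_k$. We can therefore write $c_k=\omega_k\bar c_k$ for $k\ge1$, where
$$\sum_k\omega_k\bar c_k^2\le1,\qquad\sum_k\omega_k\bar c_k=1-c_0\ge1-\delta .$$
Expanding squares and using $\omega\le1+\delta$, we conclude that
$$\sum_k\omega_k(\bar p_k-1)^2\le3\delta,\qquad\sum_k\omega_k(\bar c_k-1)^2\le3\delta. \tag{15}$$
Choose a median $K\in\{1,\dots,N\}$ of the weights. Since $\omega\ge0.99$,
$$\sum_{k\le K}\omega_k\ge0.495,\qquad\sum_{k\ge K}\omega_k\ge0.495. \tag{16}$$

**Step 3.** We show that $\zeta^{2K}\le20\varepsilon^2$. Put $\varphi(t)=\min\{|\sqrt\kappa\,t-\zeta^K|,\ \zeta^K\}$, and define $S$ on $\mathbb R^{K+2}$ by
$$S(\xi_0,\dots,\xi_K,\eta)=\big(\zeta\xi_0,\ \sigma\xi_0,\ \xi_1,\dots,\xi_{K-1},\ \zeta\eta+(1-\zeta)\varphi(\xi_K)\big).$$
The first $K+1$ coordinates form an isometric image of $(\xi_0,\dots,\xi_{K-1})$. The last is a $1$-Lipschitz function of $(\xi_K,\eta)$, because $(1-\zeta)\sqrt\kappa=\sigma$ and $\zeta^2+\sigma^2=1$. So $S$ is nonexpansive.

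Take $x=(1,0,\dots,0)$. Substitution in (3) shows that
$$J_Sx=\Big(\frac1{1+\zeta},\ \frac{\zeta}{\sqrt\kappa},\dots,\frac{\zeta^K}{\sqrt\kappa},\ 0\Big),\qquad\|x-J_Sx\|\le\sqrt2\,\theta_* .$$
Both $x$ and $J_Sx$ have last coordinate $0$. Hence the last coordinate of $Y_Sx$ is at most $\theta^{-1}\|T_Sx-J_Sx\|\le\sqrt2\,\varepsilon$.

On the other hand, let $\varphi_k\in[0,\zeta^K]$ be the value of $\varphi$ at the $\xi_K$-coordinate of $u_k$. It is also the last coordinate of $q_k$. By induction, the $\xi_i$-coordinate of $u_k$ vanishes for $k\le i\le K$. Thus $\varphi_k=\zeta^K$ for $k\le K$. By (15), (16) and the Cauchy–Schwarz inequality, the last coordinate of $Y_Sx$ is
$$\sum_k\omega_k\bar c_k\varphi_k\ge\big(0.495-\sqrt{3\delta\omega}\,\big)\zeta^K\ge0.32\,\zeta^K .$$
Comparing the two bounds proves the claim.

**Step 4.** We show that $\zeta^{2M}\le12\delta$, where $M=N+1-K$. Inequality (7) holds for all values of the free variables, whether or not they form a run. We apply it in $\ell^2(\mathbb Z)$ with $x=\hat x$ and
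$$v_k=Vu_k\quad(k<K),\qquad v_k=V\big(u_k-\langle u_k,e_{-M}\rangle e_{-M}\big)\quad(k\ge K).$$
Compare these vectors with the run for $V$ from $\hat x$. They agree for $k<K$. For $k\ge K$, induction shows that the change in $v_k$ is supported on the indices from $1-M$ to $1-M+k-K$. Hence all changes in $u_k$, $v_k$ and $y$ are supported in $\{1-M,\dots,0\}$.

This has two consequences. First, $R_V\hat x$ is supported on positive indices, so (12) gives
$$\|y\|\ge\langle y,R_V\hat x\rangle=\langle Y_V\hat x,R_V\hat x\rangle\ge1-\sqrt2\,\delta .$$
Second, let $P_k$ be the polynomial such that $u_k=P_k(S)x$ in every run for a linear mapping $S$. Then $\bar p_k=(1+\zeta)P_k(\zeta)$, and
$$\langle u_k,e_{-M}\rangle=\langle P_k(V)\hat x,e_{-M}\rangle=\sigma\zeta^MP_k(\zeta)=\zeta^M\bar p_k/\sqrt\kappa .$$
The difference $\|u_k\|^2-\|v_k\|^2$ is the square of this number for $k\ge K$, and is $0$ for $k<K$. Therefore (7) yields
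$$\zeta^{2M}\sum_{k\ge K}\omega_k\bar p_k^2\le1-(1-\sqrt2\,\delta)^2\le3\delta .$$
By (15), (16) and the triangle inequality, the sum is at least $(\sqrt{0.495}-\sqrt{0.03})^2>1/4$. This proves the claim.

Since $K+M=N+1$, multiplying the estimates of Steps 3 and 4 gives (11). □

**Corollary 1.** *Under the assumptions of Theorem 2, let $E_N(\theta)$ be the infimum of the errors of $\theta$-averaged schemes with $N$ evaluations. Then*
$$\tfrac17\,\zeta^{2(N+1)/3}\le E_N(\theta_*)\le2\zeta^{2N/3},$$
*and, for $\theta>\theta_*$,*
$$\frac{\zeta}{22}\min\Big\{\zeta^{2N/3},\frac{\zeta^N}{\sqrt\Delta}\Big\}\le E_N(\theta)\le2\min\Big\{\zeta^{2N/3},\frac{\zeta^N}{\sqrt\Delta}\Big\}.$$
*Firm nonexpansiveness is the case $\Delta=(1-\zeta)/(1+\zeta)$.*

**Proof.** For the upper bounds, use Theorem 1(i), and Theorem 1(ii) with $\Delta'=\min\{\Delta,\frac12\}$ in place of $\Delta$. Here $\Delta'(1-\Delta')\ge\Delta/4$. The first lower bound follows from (11) with $\Delta=0$. For the second, (11) shows that one of $\varepsilon^3$ and $\varepsilon^2\Delta$ is at least $\zeta^{2N+2}/480$. □

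We now return to $W$-mappings and other convex schemes.

**Theorem 3.** *Let $H$ be infinite dimensional, and take $S_k=S$ for all $k$ in (1).*

*(i) For weights $\zeta_k\in(0,1]$, the scheme $W_N$ is $\theta$-averaged if and only if $\theta\ge\zeta_1$. If it is $\theta_*$-averaged, its error is at least $\theta_*$.*

*(ii) Every $\theta_*$-averaged convex scheme with $N$ evaluations has error at least $\zeta^2/(100N^2)$.*

*(iii) For the weights $\zeta_k=\zeta$, some convex combination of $I,W_1,\dots,W_N$ is a $\theta_*$-averaged scheme with error at most $C_\zeta N^{-2}$, where $C_\zeta$ depends only on $\zeta$.*

**Proof.** We prove the three parts in turn.

**Step 1.** By (1), $W_N$ is $\zeta_1$-averaged. The scheme is reduced, because $u_{k+1}$ is the first form that involves $v_k$. Suppose that it is $\theta$-averaged. In (7), take $x\neq0$, $v_k=x$ for $k<N$, and $v_N=-x$. Then $u_1=\dots=u_N=x$ and $y=(1-2\zeta_1/\theta)x$, so $\zeta_1\le\theta$. If $\zeta_1\le\theta_*$, the mapping $S=0$ gives $\varepsilon\ge1-\zeta_1/\zeta\ge\theta_*$. This proves (i).

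**Step 2.** For (ii), we may assume that the scheme is reduced and that $\varepsilon<1/100$. We use Step 2 of the proof of Theorem 2, with $\delta=\varepsilon$. Put $b_k=\sum_jb_{kj}$.

Consider the run on $\mathbb R$ for the constant mapping $S\equiv1-\zeta$ from $x=-\zeta$. Here $u_k=b_k-\zeta$ and $R_Sx=1$, so $y\ge1-2\varepsilon$ by (12). Since $\omega_k\le w_k$, inequality (7) gives
$$\sum_k\omega_k(b_k-\zeta)^2\le\zeta^2+(1-\zeta^2)\omega-(1-2\varepsilon)^2\le5\varepsilon. \tag{17}$$
Next take $x=0$ and $v_k=k$. Convexity gives $0\le u_k\le b_k(k-1)$. Comparing $y=\sum_k\omega_k\bar c_kq_k$ with (14), we obtain
$$\sum_k\omega_k(u_k-\zeta v_k)=\sum_k\omega_k(1-\bar c_k)(v_k-\zeta u_k).$$
Since $u_k-\zeta v_k\le(b_k-\zeta)(k-1)-\zeta$, the left side is at most $N\sqrt{5\varepsilon\omega}-\zeta\omega$ by (17). Since $|v_k-\zeta u_k|\le N$, the right side is at least $-N\sqrt{3\varepsilon\omega}$ by (15). Thus $\zeta\sqrt\omega\le4N\sqrt\varepsilon$, which implies (ii).

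**Step 3.** For (iii), let $u_1=x$ and $u_{k+1}=(1-\zeta)x+\zeta v_k$ for $k<N$. In a run, $W_kx=(1-\zeta)x+\zeta v_k$ for $k\le N$. Fix an integer $\ell\ge1$ with $(1+1/\ell)^2\le1/\zeta$, and put $f_k=\min\{k+\ell,\ N+1-k\}$. For $1\le k\le N$, define
$$a_k=f_k^2-\zeta f_{k+1}^2\ge0,\qquad d_k=f_k^2-\zeta^2f_{k+1}^2\ge(1-\zeta)f_k^2>0 .$$
Let $a=\sum_ka_k$ and $Z=\sum_ka_k^2/d_k$, and set
$$y=x+Z^{-1}\sum_ka_k(v_k-x),\qquad T_Sx=x+\theta_*(y-x).$$

Identity (8) holds with $w_k=f_k^2/Z$. Hence (7) is invariant under a common translation of the variables, and it suffices to check it for $x=0$. There it reads
$$\Big\|\sum_ka_kv_k\Big\|^2\le Z\sum_kd_k\|v_k\|^2,$$
which follows from the Cauchy–Schwarz inequality. Applying (7) to the difference of two runs shows that the scheme is $\theta_*$-averaged.

With $\mu=a/((1+\zeta)Z)$, we have
$$T_S=(1-\mu)I+\mu\sum_k\frac{a_k}{a}W_k .$$
From $(1+\zeta)a_k=d_k+\zeta(f_k^2-f_{k+1}^2)$ and $f_{N+1}=0$, we get
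$$\frac1\mu=1+\frac{\zeta f_1^2+\zeta^2\sum_k(f_k^2-f_{k+1}^2)^2/d_k}{(1+\zeta)a}.$$
Here $f_1\le1+\ell$, $|f_k^2-f_{k+1}^2|\le3f_k$, and $a\ge(1-\zeta)\sum_kf_k^2\ge(1-\zeta)N^3/12$. So $0\le1-\mu=O_\zeta(N^{-2})$. By (4),
$$\varepsilon\le1-\mu+\frac1a\sum_{k\ge1}(k+\ell)^2\zeta^k=O_\zeta(N^{-2}).$$
This proves (iii). □

Finally, we state what Theorem 1 gives for the equation (2).

**Corollary 2.** *In (1) and (2), let $0<\zeta_i<1$, and suppose that $\Omega_n=\Gamma\cap\bigcap_{i\le n}\mathrm{Fix}(S_i)$ is nonempty. Put $S=W_nG$ and $\zeta=1-\gamma_n$. Let $T_S$ be the mapping of Theorem 1(i), with $N$ so large that $2\zeta^{2N/3}<1$. Then $T_S$ is the resolvent of a maximal monotone operator whose zero set is $\Omega_n$, and*
$$\|GT_Sx_n-y_n\|\le2(1-\gamma_n)^{2N/3}\operatorname{dist}(x_n,\Omega_n).$$

**Proof.** The mappings $W_n$ and $G$ are averaged, with fixed point sets $\bigcap_{i\le n}\mathrm{Fix}(S_i)$ and $\Gamma$ [3,4]. When two averaged mappings have a common fixed point, their composition fixes exactly their common fixed points [1]. Hence $\mathrm{Fix}(J_S)=\mathrm{Fix}(S)=\Omega_n$. An error less than $1$ forces $\mathrm{Fix}(T_S)=\mathrm{Fix}(J_S)$. Since $\theta_*<\frac12$, both $T_S$ and $J_S$ are firmly nonexpansive. So $T_S$ is a resolvent, and $\|x_n-J_Sx_n\|\le\operatorname{dist}(x_n,\Omega_n)$. The estimate follows because $y_n=GJ_Sx_n$ and $G$ is nonexpansive. □

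## 4. Conclusions

The implicit step (3) can be approximated at a geometric rate by explicit mappings with the same averagedness constant. Among schemes with fixed coefficients in infinite dimensional Hilbert spaces, the optimal order is $\zeta^{2N/3}$, and the recursion (10) attains it. Convex schemes attain only the order $N^{-2}$, and a single finite $W$-mapping with that constant has error bounded away from zero. The lower bounds treat $S$ as an arbitrary nonexpansive mapping. They do not cover adaptively chosen coefficients, or methods that use the factors of $S=W_nG$ separately, and we do not know whether such methods can improve the exponent $2/3$.
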